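# DECOMPOUNDING WITHOUT THE WAITING TIMES: IDENTIFIABILITY AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson process with unknown intensity $c$ and jump density $f$ is sampled at interval $\Delta\le 1$. Only the values of $n$ nonzero increments are kept. The waiting times between them, which normally serve to estimate $c$, are lost. We show that $(c,f)$ is still identifiable if $f$ has all exponential moments, and is not for Laplace jumps. We then study minimax quadratic risks when $c$ lies in a compact interval and $f$ lies in a Sobolev ball of regularity $\alpha$ and satisfies a superexponential tail condition. For fixed $\Delta$ and tails of type $\exp(-\gamma|x|\log|x|)$, the risk for $c$ is $n^{-2a/(2a+1)+o(1)}$. Here $a=(\gamma b-1)_+$, and $b$ is the smallest support radius of a density in the ball. The tail thus acts as a second regularity index: the $L^2$-risk for $f$ has the usual order $n^{-2\alpha/(2\alpha+1)}$ if $a>\alpha$, and is $n^{-2a/(2a+1)+o(1)}$ otherwise. For sub-Gaussian jumps and fixed $\Delta$, the usual order is attained for every $\alpha$. In contrast, if $\Delta$ decreases like a power of $n$, then $c$ has no uniformly consistent estimator and the risk for $f$ is of exact order $n^{-2\alpha/(2\alpha+1)}+\Delta^2$.

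**Keywords.** Compound Poisson process. Convolution powers. Minimax rates. Picard's theorem. Zero truncation.

**AMS Classification.** 62G07 - 62C20 - 60G51 - 30D35.

## 1. Introduction

Let $X_t=\sum_{j=1}^{N_t}\xi_j$, where $(N_t)$ is a Poisson process with intensity $c$, independent of the i.i.d. jumps $\xi_j$ with density $f$. Sample the process at interval $\Delta$ until $n$ nonzero increments $Z_1,\dots,Z_n$ have occurred, at indices $S_1<\dots<S_n$. The $Z_i$'s are independent of the $S_i$'s and are i.i.d. with density

$$g=g_{\lambda,f}=\frac1t\sum_{k\ge1}\frac{\lambda^k}{k!}f^{\star k},\qquad \lambda=c\Delta,\quad t=e^\lambda-1. \tag{1}$$

Comte, Duval and Genon-Catalot (2014) give the two parts of this observation separate tasks. The $Z_i$'s estimate the convolution powers of $g$, and the $S_i$'s estimate the coefficients with which these powers combine into $f$. With $K$ correction terms, their adaptive estimator has risk $O(n^{-2\alpha/(2\alpha+1)}+\Delta^{2K+2})$ on Sobolev balls.

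We ask whether the $S_i$'s are needed. They are unavailable when only periods with a nonzero total leave a record and the exposure is unknown. Can $c$ and $f$ be recovered from $Z_1,\dots,Z_n$ alone, and at what price?

Decompounding has been studied by Buchmann and Grübel (2003), van Es *et al.* (2007), Duval (2013) and Duval and Kappus (2018). Coca (2018) obtains adaptive minimax rates at both low and high frequency. In these works the intensity is either known or estimated with the help of the null increments. For zero-truncated counts, Mao and Lindsay (2007) show that only one-sided inference on the missing zeros is possible in Poisson mixtures, and Puig and Kokonendji (2018) bound the probability of zero from below in compound Poisson models. Ibragimov (1977) proves by complex analysis that certain infinitely divisible laws are determined by their restriction to a half-line. There the restriction is known exactly, whereas here its normalization is the unknown. To our knowledge, no rates of estimation have been published for the present problem.

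Our starting point is the following observation. Put $M(z)=\lambda\int e^{zx}f(x)dx$ and $G(z)=\int e^{zx}g(x)dx$. By (1),

$$1+tG=e^{M}, \tag{2}$$

so $G$ omits the value $-1/t$. If $G$ is entire, Picard's theorem says that it omits no other value. The intensity is therefore determined by the Picard exceptional value of the Laplace transform of the data.

To obtain rates, we prove a version of this argument which tolerates noise and is sharp in the exponent. It builds on the Wronskian from Borel's (1897) proof of Picard's theorem. The matching lower bounds use mixtures of convolution powers of a single density.

Section 2 treats identifiability and introduces the classes of densities. Sections 3 and 4 give the minimax rates for $c$ and for $f$. Examples follow in Section 5 and remarks in Section 6. Section 7 contains the proofs and Section 8 a lemma from function theory.

## 2. Preliminary results

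We write $h^*(v)=\int e^{ivx}h(x)dx$, and $\|\cdot\|$ is the $L^2$-norm. Let $r_+=\sup\{r\ge0:M(r)<\infty\}$.

**Theorem 2.1.** *Assume that $f$ (or its reflection) satisfies one of the following conditions:*

*(i) $r_+=\infty$ and $\int_0^\infty f>0$;*

*(ii) $0<r_+<\infty$ and $\limsup_{r\uparrow r_+}(r_+-r)M(r)=\infty$.*

*If $g_{\lambda,f}=g_{\lambda_1,f_1}$ for some $\lambda_1>0$ and some density $f_1$, then $\lambda_1=\lambda$ and $f_1=f$ a.e.*

Nothing is assumed about $f_1$. Condition (ii) cannot be weakened so as to allow a simple pole of $M$.

**Proposition 2.1.** *Let $f$ be the standard exponential or Laplace density. For every $\lambda>0$ and $0<|\varepsilon|\le1/2$, there is a density $f_1\ne f$ such that $g_{\lambda_1,f_1}=g_{\lambda,f}$, where $e^{\lambda_1}-1=(e^\lambda-1)/(1+\varepsilon)$.*

For $\alpha,R>0$, let $\mathcal S$ be the set of probability densities with $\int(1+v^2)^\alpha|f^*(v)|^2dv\le R$. Define

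$$b=b(\alpha,R)=\inf\{\beta>0:\ \text{some } f\in\mathcal S \text{ is supported in }[-\beta,\beta]\}.$$

**Lemma 2.1.** *We have $0<b<\infty$, and $\mathcal S$ contains a symmetric density $f_0$ supported in $[-b,b]$. For $0<\beta<b$, $p(\beta):=\inf_{f\in\mathcal S}\int_{|x|>\beta}f>0$.*

Let $\psi:[0,\infty)\to[0,\infty)$ be convex, with $\psi(0)=0$ and $\psi(x)/x\to\infty$. Fix $A>e^{\psi(b)}$ and $0<c_-<c_+$, and put

$$\mathcal T=\Big\{f\text{ density}:\int e^{\psi(|x|)}f(x)dx\le A\Big\},\qquad \mathcal F=\mathcal S\cap\mathcal T.$$

The sampling interval $\Delta=\Delta_n\in(0,1]$ is known. The minimax risks are

$$\mathcal R_n(c)=\inf_{\hat c}\sup\mathbb E(\hat c-c)^2,\qquad \mathcal R_n(f)=\inf_{\hat f}\sup\mathbb E\|\hat f-f\|^2.$$

The suprema are over $(c,f)\in[c_-,c_+]\times\mathcal F$, and the estimators depend on $Z_1,\dots,Z_n$ only. Throughout,

$$L=\log n,\quad m=\frac{L}{\log L},\quad q=\frac L\Delta,\quad x_n=\psi^{-1}(L),\quad s_n=\frac L{x_n},\quad \kappa_n=\frac{b\,s_n}{\log q}.$$

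Note that $s_n\to\infty$ and $s_n=o(L)$. Informally, $\kappa_n$ compares two sizes. The first is $bL/\log q$, the largest of $n$ increments built from jumps of size $b$. The second is $x_n$, the largest single jump that the tail condition allows in such a sample. Our assumption is:

**(H)** $\kappa_n\to\kappa\in[0,\infty]$, and if $1<\kappa<\infty$, then $\psi(2x)/\psi(x)\to2$ as $x\to\infty$.

We set $a=(\kappa-1)_+$ and $\omega(x)=2x/(2x+1)$, with $\omega(\infty)=1$.

## 3. Estimation of $c$

For $\theta=(c,f)\in\Theta:=[c_-,c_+]\times\mathcal T$, write $M_\theta,G_\theta$ for the functions in (2). Let

$$\bar M_\theta(r)=\lambda\int e^{r|x|}f(x)dx,$$

and define $u(\theta)$ by $\bar M_\theta(u(\theta))=m$. For an entire function $F$, put

$$|F|_r=\sup\{e^{-|y|}|F(x+iy)|:\ |x|\le r,\ y\in\mathbb R\}.$$

With $\hat G(z)=n^{-1}\sum_je^{zZ_j}$, consider the contrast

$$\mathcal C_n(\theta)=|\hat G-G_\theta|_{u(\theta)/2-1}.$$

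Let $\hat\theta$ minimize $\mathcal C_n$ over $\Theta$ up to $1/n$, and let $\hat c$ be its first coordinate. The contrast is continuous for the separable metric $|c-c'|+\|f-f'\|_1$, so $\hat\theta$ can be chosen measurably from a countable dense subset. It does not depend on $(\alpha,R)$.

The key result is the following stable form of Picard's theorem.

**Proposition 3.1.** *Assume (H) with $\kappa>1$. Let $1<\kappa'<\kappa$, $\vartheta=\omega(\kappa'-1)$ and $\eta>0$. For $n$ large enough, the following holds for all $\theta_1,\theta_2\in\Theta$ such that at least one of the two densities belongs to $\mathcal S$:*

$$|c_1-c_2|\le n^\eta d^{\vartheta},\qquad d=|G_{\theta_1}-G_{\theta_2}|_{u/2-1}+\frac1n,\quad u=\min(u(\theta_1),u(\theta_2)).$$

**Theorem 3.1.** *Under (H), $\mathcal R_n(c)=n^{-\omega(a)+o(1)}$, and $\hat c$ attains this rate.*

## 4. Estimation of $f$

Let $\tilde g^*(v)=n^{-1}\sum_je^{ivZ_j}$, and let $\hat g_\ell$ have Fourier transform $\tilde g^*1_{[-\pi\ell,\pi\ell]}$. We select the cutoff by penalization, as in Comte *et al.* (2014): $\hat\ell$ minimizes $-\|\hat g_\ell\|^2+20\ell/n$ over the powers of $2$ in $[\log n,n]$. Put $\hat g=\hat g_{\hat\ell}$.

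With $\hat\lambda=\hat c\Delta$ and $\hat t=e^{\hat\lambda}-1$, define $\check f$ by

$$\check f^*(v)=\hat\lambda^{-1}\operatorname{Log}\big(1+\hat t\,\tilde g^*(v)\big)\,1_{|v|\le\pi\hat\ell}.$$

As in van Es *et al.* (2007), Log is the continuous logarithm which is real at $v=0$. We set $\check f=0$ if its argument vanishes somewhere on the interval. Finally, $\hat f$ is the $L^2$-projection of $\check f$ on the ball of centre $0$ and radius $e^{c_+}\|\hat g\|$. It does not depend on $(\alpha,R)$ either.

**Proposition 4.1.** *For $n$ large enough, uniformly over $[c_-,c_+]\times\mathcal F$ and $\Delta\le1$,*

$$\mathbb E\|\hat g-g\|^2\le Cn^{-\omega(\alpha)},\qquad \mathbb E\|\hat f-f\|^2\le C\big(n^{-\omega(\alpha)}+\Delta^2\,\mathbb E(\hat c-c)^2\big).$$

**Theorem 4.1.** *Under (H),*

$$\mathcal R_n(f)\asymp n^{-\omega(\alpha)}+\Delta^2n^{-\omega(a)+o(1)},$$

*and $\hat f$ attains this rate, up to the $o(1)$ in the exponent. In particular, if $\kappa>\alpha+1$, both $\mathcal R_n(f)$ and the maximal risk of $\hat f$ are of exact order $n^{-\omega(\alpha)}$.*

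For fixed $\Delta$, the waiting times can thus be discarded without loss in the rate if $\kappa>\alpha+1$. The loss is polynomial if $\kappa<\alpha+1$. At high frequency we obtain the exact order, without (H).

**Theorem 4.2.** *Assume that $\Delta\to0$ and $\limsup b s_n/\log(1/\Delta)<1$. This holds for every $\psi$ if $n\Delta^k=O(1)$ for some fixed $k$. Then*

$$\liminf_n\mathcal R_n(c)>0,\qquad \mathcal R_n(f)\asymp n^{-\omega(\alpha)}+\Delta^2,$$

*and the second rate is attained by the uncorrected estimator $\hat g$.*

In the regime $n\Delta^{2K+2}=O(1)$ of Comte *et al.* (2014), the improvement from $\Delta^2$ to $\Delta^{2K+2}$ is therefore entirely due to the $S_i$'s.

## 5. Examples

**(1)** Comte *et al.* (2014) simulate four jump laws. The Gaussian law satisfies (i) of Theorem 2.1. The laws $\Gamma(5,1)$ and $\frac23\mathcal N(-4,1)+\frac13\Gamma(3,1)$ satisfy (ii). These three are identified by the $Z_i$'s alone. The Laplace law is not, by Proposition 2.1.

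**(2)** Let $\psi(x)=\gamma x\log(1+x)$ and let $\Delta$ be fixed. Then $s_n\sim\gamma\log L$, and (H) holds with $\kappa=\gamma b$.

| | $\mathcal R_n(c)$ | $\mathcal R_n(f)$ |
|---|---|---|
| $\gamma b\le1$ | $n^{-o(1)}$ | $n^{-o(1)}$ |
| $1<\gamma b\le\alpha+1$ | $n^{-\frac{2(\gamma b-1)}{2\gamma b-1}+o(1)}$ | $n^{-\frac{2(\gamma b-1)}{2\gamma b-1}+o(1)}$ |
| $\gamma b>\alpha+1$ | $n^{-\frac{2(\gamma b-1)}{2\gamma b-1}+o(1)}$ | $\asymp n^{-\frac{2\alpha}{2\alpha+1}}$ |

Through $b$, the radius $R$ of the Sobolev ball enters the exponent.

**(3)** Let $\psi(x)=\gamma x^p$ with $p>1$, so that $s_n=\gamma^{1/p}L^{1-1/p}$. If $\log(1/\Delta)=o(s_n)$, and in particular if $\Delta$ is fixed, then $\kappa=\infty$. Hence $\mathcal R_n(c)=n^{-1+o(1)}$ and $\mathcal R_n(f)\asymp n^{-\omega(\alpha)}$ for every $\alpha$.

If instead $\Delta=e^{-2bs_n}$, Theorem 4.2 gives $\mathcal R_n(f)\asymp e^{-4bs_n}$, which decays more slowly than any power of $n$. The usual rate returns when $\Delta^2\le n^{-\omega(\alpha)}$. Without the waiting times, sampling faster can therefore make the problem much harder.

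## 6. Concluding remarks

Without the null increments, the information on $c$ comes from increments made of many jumps, provided that these can be told apart from single large jumps. The ratio $\kappa$ measures how well this can be done.

Some points remain open. The factors $n^{o(1)}$ are not determined. When $1<\kappa<\infty$, the condition on $\psi(2x)/\psi(x)$ is used only for the upper bounds. Thus, in the window of Example (3) where $\log(1/\Delta)\sim bs_n/\kappa$ with $1<\kappa<\infty$, we have a lower bound but no matching upper bound. Lastly, $\hat c$ requires $\psi$, $A$ and $c_\pm$, and is defined by an infinite-dimensional minimization for which we do not propose an algorithm.

## 7. Proofs

Constants $C$ do not depend on $n$, $\Delta$ or the unknown parameters. All $o(1)$ terms are uniform in the unknown parameters.

### 7.1. Proof of Theorem 2.1

Let $t_1=e^{\lambda_1}-1$. Since $\lambda_1f_1\le t_1g$, identity (2) holds for both pairs in the strip $0<\operatorname{Re}z<r_+$. If $t\neq t_1$, the function $F=(1+tG)/(1-t/t_1)$ thus omits $0$ and $1$ in this strip.

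By Schottky's theorem in the form of Ahlfors (1938), a holomorphic function $h$ on the unit disc which omits $0$ and $1$ satisfies

$$\log|h(w)|\le\frac{1+|w|}{1-|w|}\big(7+\log^+|h(0)|\big).$$

On the real axis, $\log|F|$ equals $M$ plus a constant. In case (i), take $z=(1+w)/(1-w)$. This gives $M(r)=O(r)$, whereas $M$ grows at least exponentially. In case (ii), take $z=r_+(1+w)/2$. This gives $M(r)=O(1/(r_+-r))$, again a contradiction.

So $\lambda=\lambda_1$ and $e^{\lambda f^*}=e^{\lambda f_1^*}$. By continuity, $f^*=f_1^*$. □

### 7.2. Proof of Proposition 2.1

Let $f(x)=e^{-x}1_{x>0}$. For $y,x>0$, put

$$j_y(x)=\sum_{k\ge1}\frac{(-y)^kx^{k-1}}{k!(k-1)!}=-\sqrt{y/x}\,J_1(2\sqrt{xy}).$$

The Bessel bound $|J_1(x)|\le|x|/2$ gives $|j_y|\le y$. Moreover, $fj_y=\sum_{k\ge1}(-y)^kf^{\star k}/k!$ has Fourier transform $e^{-yf^*}-1$. Hence

$$\nu=f\cdot\Big(\lambda-\sum_{k\ge1}\frac{(-\varepsilon)^k}{k}\,j_{k\lambda}\Big)$$

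is nonnegative and integrable. As $\operatorname{Re}f^*\ge0$, we have $\nu^*=\lambda f^*+\log(1+\varepsilon e^{-\lambda f^*})-\log(1+\varepsilon)$. In other words,

$$e^{\nu^*}-1=(e^{\lambda f^*}-1)/(1+\varepsilon).$$

Take $\lambda_1=\int\nu$ and $f_1=\nu/\lambda_1$.

For the Laplace case, replace each positive jump $\xi$ by $\sqrt{2\xi}$ times an independent standard normal variable. This operation commutes with convolution and maps the exponential law to the Laplace law. In both cases $f_1\ne f$, because $\int x^2g_{\lambda,f}$ is strictly increasing in $\lambda$. □

### 7.3. Proof of Lemma 2.1

A sufficiently wide dilation of a smooth compactly supported density lies in $\mathcal S$, so $b<\infty$. If $f\in\mathcal S$ is supported in $[-\beta,\beta]$, then $1\le2\beta\|f\|^2\le\beta R/\pi$, so $b>0$.

Suppose that $f_j\in\mathcal S$ and $\int_{|x|>\beta'}f_j\to0$ for every $\beta'>\beta$. A subsequence converges weakly to a probability on $[-\beta,\beta]$. By Fatou's lemma applied to the Fourier transforms, the limit has a density in $\mathcal S$. This shows that $b$ is attained and that $p(\beta)>0$ for $\beta<b$. Symmetrization replaces $f^*$ by its real part, and so preserves $\mathcal S$. □

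### 7.4. Proof of Proposition 3.1

Index by $i$ the objects attached to $\theta_i$. We may assume that $u=u(\theta_2)$. We may also assume that $d\le n^{-\eta/2}$, since otherwise the claim is trivial.

**Step 1: a priori bounds.** As $\kappa>1$, we have $\log q\le bs_n=o(L)$. Hence $\Delta=n^{-o(1)}$.

Let $\Phi(r)=\sup_{x\ge0}(rx-\psi(x))$. Then $\bar M_i(r)\le c_+Ae^{\Phi(r)}$, so $u\to\infty$ uniformly. One of the densities is in $\mathcal S$, so $c_-\Delta p(\beta)e^{\beta u}\le m$. For each $\beta<b$ and $n$ large, this gives

$$u\le\beta^{-1}\log q=o(L). \tag{3}$$

Put $s=\kappa'u$. We claim that $\Phi(s+1)=o(L)$. Recall that $\psi(x)/x$ is nondecreasing and equals $s_n$ at $x_n$.

If $\kappa=\infty$, then (3) gives $s+1=o(s_n)$, and $\Phi(s+1)\le(s+1)x_n=o(L)$.

If $\kappa<\infty$, then (3) with $\beta$ close to $b$ gives $s+1\le(1-\delta)s_n$ for some $\delta>0$. By (H), for each fixed $j$ and $n$ large, $\psi(x)\ge(s+1)x$ for all $x\ge2^{-j}x_n$. Thus $\Phi(s+1)\le2^{-j}L$, and the claim follows.

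Since $|M_i^{(k)}(z)|\le k!\,\bar M_i(|\operatorname{Re}z|+1)$ and $\bar M_i(u)\le m$, we obtain, for $k\le2$,

$$|M_i^{(k)}|\le n^{o(1)}\ \text{ on }|\operatorname{Re}z|\le s,\qquad |e^{\pm M_i}|\le e^m=n^{o(1)}\ \text{ on }|\operatorname{Re}z|\le u. \tag{4}$$

**Step 2: the Wronskian.** Set $E=G_2-G_1$, $\epsilon=t_2/t_1-1$ and

$$W=M_2'-M_1',\qquad V=\frac{We^{M_2}}{M_1'},\qquad \mathcal H=M_1'M_2''-M_1''M_2'+M_1'M_2'W.$$

Identity (2) and its derivative give

$$V=\epsilon+t_2\Big(\frac{E'}{M_1'}-E\Big). \tag{5}$$

Differentiating the definition of $V$ gives

$$V'=\frac{e^{M_2}\mathcal H}{(M_1')^2},\qquad \frac{V'}{V}=\frac{\mathcal H}{M_1'W}. \tag{6}$$

Comparing (6) with the derivative of (5), we get

$$\mathcal H=t_2e^{-M_2}\big(M_1'E''-(M_1''+(M_1')^2)E'\big).$$

By Cauchy's inequalities, $|E^{(k)}|_{u/2-2}\le2ed$ for $k\le2$. The last expression of $\mathcal H$, together with (3) and (4), shows that $|e^{z^2/u}\mathcal H(z)|\le n^{o(1)}d$ on $|\operatorname{Re}z|\le u/2-2$. The definition of $\mathcal H$ shows that $|e^{z^2/u}\mathcal H(z)|\le n^{o(1)}$ on $|\operatorname{Re}z|\le s$.

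Apply the three lines theorem, and recall that $1/n\le d\le1$ and $\vartheta=(\kappa'-1)/(\kappa'-\frac12)$. For $0\le\zeta\le\kappa'-1$ and $|z|\le(1+\zeta)u$, this yields

$$|\mathcal H(z)|\le n^{o(1)}d^{(\kappa'-1-\zeta)/(\kappa'-1/2)}\le n^{2\zeta+o(1)}d^\vartheta. \tag{7}$$

Suppose now that the proposition fails. Since $|c_1-c_2|\le C|\epsilon|$, we then have

$$|\epsilon|\ge n^{\eta/2}d^\vartheta\ge1/n. \tag{8}$$

Let $0<\sigma\le\min(1,\kappa'-1)/12$ be a constant, to be fixed in Step 4.

**Step 3: $V$ is close to $\epsilon$ on a large circle.** If $f_i\in\mathcal S$, then $G_i''(0)\ge(\lambda_i/t_i)\int x^2f_i\ge1/C$ by Lemma 2.1. As $|E''(0)|\le2ed\to0$, it follows that $G_1''(0)\ge1/C$, whichever density is in $\mathcal S$. Therefore

$$M_1''(0)+M_1'(0)^2=t_1e^{-\lambda_1}G_1''(0)\ge\Delta/C.$$

By Cauchy's inequality, there is a point $|z_0|\le1$ with $|M_1'(z_0)|\ge\Delta/C=n^{-o(1)}$. Then (5) gives $|V(z_0)-\epsilon|\le n^{o(1)}d$.

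Apply Lemma 8.1 to $M_1'$ on $|z|\le s$. It provides $\rho\in[(1-\sigma)u,u]$ such that $|M_1'|\ge n^{-o(1)}$ on the circle $|z|=\rho$. By (4), (6) and (7), $|V-V(\rho)|\le n^{o(1)}d^\vartheta$ on this circle.

The function $M_1'\cdot(V-V(\rho))$ is entire. By the maximum principle, the same bound on $|V-V(\rho)|$ holds at $z_0$. Using (8), we conclude that, on $|z|=\rho$,

$$|V-\epsilon|\le|\epsilon|/2,\qquad n^{-o(1)}\le|W/\epsilon|\le n^{o(1)}. \tag{9}$$

**Step 4: continuation across that circle.** In this step, the constants $C$ depend on $\kappa'$ only. Put $Q=12\sigma u$. On $|z|=s$, we have $|W/\epsilon|\le n^{1+o(1)}$ by (4) and (8). The three circles theorem and (9) give

$$|W|\le|\epsilon|n^{C\sigma}\quad\text{on }|z|\le\rho+Q, \tag{10}$$

because $\log(1+Q/\rho)/\log(s/\rho)\le24\sigma/\log\kappa'$.

Let $z_1=\pm\rho$ and $F=M_1'W$. Then $|F|\le|\epsilon|n^{C\sigma}$ on $|z-z_1|\le Q$, and $|F(z_1)|\ge|\epsilon|n^{-o(1)}$. Lemma 8.1, with $\delta=1/2$ and $h=1/4$, provides a circle $\Gamma$ of centre $z_1$ and radius in $[3\sigma u,6\sigma u]$ on which $|F|\ge|\epsilon|n^{-C\sigma}$. By (6), (7) and (8),

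$$|V'/V|\le n^{C\sigma-\eta/2}\quad\text{on }\Gamma.$$

Fix $\sigma$ so small that $C\sigma\le\min(\eta/4,1/2)$ for every constant $C$ of this step. The circle $\Gamma$ has length $o(L)$ and meets $|z|=\rho$. Hence (9) implies $|V|\ge|\epsilon|/4$ on all of $\Gamma$. With (10), we get

$$|e^{-M_2}|=\frac{|W|^2}{|V||F|}\le4n^{C\sigma}\le n\quad\text{on }\Gamma.$$

Thus $-\operatorname{Re}M_2\le L$ inside $\Gamma$, while $|M_2(z_1)|\le m$. The Borel–Carathéodory inequality gives $|M_2(z)|\le4L+5m\le5L$ for $|z-z_1|\le2\sigma u$. This applies at both points $z=\pm(1+\sigma)u$, so

$$\bar M_2((1+\sigma)u)\le10L.$$

On the other hand, $\bar M_2(u)=m$, and Jensen's inequality gives

$$\bar M_2((1+\sigma)u)\ge c_+^{-\sigma}(L/\log L)^{1+\sigma}.$$

These two bounds are incompatible for $n$ large. □

### 7.5. Proof of the upper bound in Theorem 3.1

For $\kappa\le1$, it suffices that $\hat c\in[c_-,c_+]$. Let $\kappa>1$, let $\theta$ be the true parameter, and write $u=u(\theta)$. For $|\operatorname{Re}z|\le u/2$,

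$$\mathbb E|\hat G(z)-G_\theta(z)|^2\le\frac{\mathbb Ee^{u|Z_1|}}{n}\le\frac{e^m}{nt}.$$

The mean value inequality on unit discs gives

$$\mathcal C_n(\theta)^2\le C\iint_{|x|\le u/2}e^{-2|y|}\,|(\hat G-G_\theta)(x+iy)|^2dx\,dy.$$

By (3) and $\Delta=n^{-o(1)}$, it follows that $\mathbb E\,\mathcal C_n(\theta)^2\le Cue^m/(nt)=n^{-1+o(1)}$.

For the pair $(\theta,\hat\theta)$, the quantity $d$ of Proposition 3.1 is at most $2\mathcal C_n(\theta)+2/n$. Jensen's inequality yields $\mathbb E(\hat c-c)^2\le n^{2\eta-\vartheta+o(1)}$. Let $\eta\downarrow0$ and $\kappa'\uparrow\kappa$. □

### 7.6. Proof of Proposition 4.1

**Risk of $\hat g$.** Let $g_\ell=\mathbb E\hat g_\ell$, $T_\ell=\|\hat g_\ell-g_\ell\|^2$ and $k_\ell(x)=\sin(\pi\ell x)/(\pi x)$. Then

$$T_\ell=n^{-2}\sum_{j,k}\langle Y_j,Y_k\rangle,\qquad Y_j=k_\ell(\cdot-Z_j)-g_\ell.$$

The diagonal terms contribute at most $4\ell/n$. The other terms form a degenerate $U$-statistic $U$, and

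$$\mathbb EU^2\le2n^{-2}\,\mathbb Ek_\ell(Z_1-Z_2)^2\le2\ell\|g\|^2/n^2.$$

From $(U-y)_+\le U^2/(4y)$ with $y=\ell/n$, we get $\mathbb E(T_\ell-5\ell/n)_+\le\|g\|^2/(2n)$.

For each admissible $\ell$, the definition of $\hat\ell$ implies

$$\|\hat g-g\|^2\le\|g_\ell-g\|^2+\frac{20(\ell-\hat\ell)}n+\frac14\|\hat g-g_\ell\|^2+4T_{\ell\vee\hat\ell}.$$

There are $O(L)$ admissible cutoffs, so $\mathbb E\|\hat g-g\|^2\le3\|g_\ell-g\|^2+80\ell/n+CL/n$. As $|g^*|\le|f^*|$, the choice $\ell\asymp n^{1/(2\alpha+1)}$ proves the first claim.

**Risk of $\hat f$.** For a small constant $\delta$, let

$$\Omega=\Big\{|\hat\lambda-\lambda|\le\delta,\ \sup_{|v|\le\pi n}|\tilde g^*(v)-g^*(v)|\le\delta\Big\}.$$

The moments of $Z_1$ are uniformly bounded, so $\tilde g^*-g^*$ is $C$-Lipschitz outside an event of probability $O(1/n)$. Hoeffding's inequality on a grid of $O(n)$ points and Markov's inequality then give

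$$\mathbb P(\Omega^c)\le C\big(1/n+\mathbb E(\hat\lambda-\lambda)^2\big).$$

Put $D=\tilde g^*-(e^{\hat\lambda f^*}-1)/\hat t$. The function $(e^{\lambda w}-1)/(w(e^\lambda-1))$ is smooth on $\{0\le\lambda\le c_+,\ |w|\le1\}$. Hence

$$|D|\le|\tilde g^*-g^*|+C|\hat\lambda-\lambda||f^*|.$$

Now $1+\hat t\tilde g^*=e^{\hat\lambda f^*}(1+\hat te^{-\hat\lambda f^*}D)$ and $D(0)=0$. On $\Omega$, and for $|v|\le\pi\hat\ell$, the last factor is within $1/2$ of $1$. Therefore $|\check f^*-f^*|\le C|D|$ at these frequencies.

For $f\in\mathcal F$, the functions $f^*$ are uniformly Lipschitz and satisfy the Sobolev bound. So $f^*(v)\to0$ uniformly as $|v|\to\infty$. Since $\hat\ell\ge\log n$, this gives $|f^*|\le C|g^*|$ for $|v|>\pi\hat\ell$ and $n$ large. Altogether,

$$\|\check f-f\|\le C\big(\|\hat g-g\|+|\hat\lambda-\lambda|\big)\quad\text{on }\Omega.$$

By (1), $\|f\|\le e^{c_+}\|g\|$. The projection thus satisfies both

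$$\|\hat f-f\|\le\|\check f-f\|+e^{c_+}\|\hat g-g\|\quad\text{and}\quad\|\hat f-f\|\le C(1+\|\hat g-g\|).$$

Use the first bound on $\Omega$ and the second on $\Omega^c$. □

With Section 7.5, this also proves the upper bound in Theorem 4.1.

### 7.7. Two tools for the lower bounds

**The nonparametric term.** Convolve $f_0$ with a smooth density of small support. The result $\bar f$ is smooth and bounded away from zero on some interval. It satisfies the two constraints defining $\mathcal F$ strictly.

Let $h=n^{-1/(2\alpha+1)}$ and let $\phi\ne0$ be smooth, compactly supported and of integral zero. On that interval, add to $\bar f$ any subset of a family of order $1/h$ disjoint bumps $\delta h^\alpha\phi((x-y_j)/h)$. For $\delta$ small, all these densities lie in $\mathcal F$.

For fixed $c$, the Kullback divergence between two densities (1) is at most $\mathbb E(N_\Delta\mid N_\Delta\ge1)\le C$ times the divergence between the jump densities. It is thus $O(1/n)$ for two densities which differ by one bump. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives

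$$\mathcal R_n(f)\ge n^{-\omega(\alpha)}/C. \tag{11}$$

**Mixtures of convolution powers.** To a nonzero polynomial $P(w)=\sum_{k=1}^Kp_kw^k$ with $p_k\ge0$, associate

$$\lambda_P=P(1),\qquad f_P=\lambda_P^{-1}\sum_kp_kf_0^{\star k}.$$

Then $|f_P^*|\le|f_0^*|$, so $f_P\in\mathcal S$. Also,

$$\int e^{\psi(|x|)}f_P(x)dx\le e^{\psi(b)}+\lambda_P^{-1}\sum_{k=2}^Kp_ke^{\psi(bk)}. \tag{12}$$

The corresponding density (1) is $\sum_k\pi_k(P)f_0^{\star k}$, where $\pi(P)$ is the law with generating function $(e^P-1)/(e^{\lambda_P}-1)$. The Hellinger or total variation distance between two such densities is at most the distance between the laws $\pi(P)$.

We shall construct pairs for which the total variation distance, or the squared Hellinger distance, is $o(1/n)$. By Le Cam's two-point method, each risk is then at least a constant times the squared separation of the parameters. To separate the densities, we use the set $\{v:f_0^*(v)\in[1/4,3/4]\}$. It has positive measure because $f_0^*$ is real and continuous and goes from $1$ to $0$.

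### 7.8. Proof of Theorem 4.2

By (1), $\|g-f\|\le2(1-\lambda/t)\|f\|\le\lambda\|f\|$. The upper bound follows from Proposition 4.1.

For the lower bounds, we truncate the classical zero-modified geometric laws. Let $\delta=c_+\Delta$ and $K=\lfloor x_n/b\rfloor$. For fixed $y\in(c_-/c_+,1)$, put

$$P_y(w)=\sum_{k=1}^K\frac{1-(1-y)^k}{k}(\delta w)^k.$$

Then $P_y(1)/\Delta\to yc_+\in(c_-,c_+)$.

By assumption, $bs_n\le(1-\eta)\log(1/\delta)$ for some $\eta>0$ and $n$ large. Hence $\delta^K=o(1/n)$. Moreover, $\psi(bk)\le s_nbk$ for $k\le K$, so $\delta^{k-1}e^{\psi(bk)}\le\delta^{\eta k-1}$. This controls the terms of (12) with $k\ge2/\eta$, and each of the finitely many other terms tends to $0$. So $f_{P_y}\in\mathcal F$ for $n$ large.

The untruncated series $P_y^\infty$ satisfies

$$e^{P_y^\infty(w)}-1=\frac{y\delta w}{1-\delta w},$$

and the normalized law does not depend on $y$. Truncation decreases each Taylor coefficient of the exponential. It removes a mass $O(\delta^{K+1})$ from a total of order $\delta$. For two values of $y$, the laws $\pi(P_y)$ are therefore at total variation distance $O(\delta^K)=o(1/n)$.

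The two intensities stay apart. Furthermore, uniformly on $|w|\le1$,

$$P_y(w)/P_y(1)=w+\delta(1-y/2)(w^2-w)+O(\delta^2).$$

Taking $w=f_0^*(v)$ shows that the two densities are at $L^2$-distance at least $\Delta/C$. With (11), this proves the theorem. □

### 7.9. Proof of the lower bounds in Theorems 3.1 and 4.1

Two intensities at distance $n^{-1/2}$, with the same density $f_0$, give Kullback divergence $O(1/n)$. So $\mathcal R_n(c)\ge1/(Cn)$. With (11), this settles the case $\kappa=\infty$.

Let $\kappa<\infty$. By passing to subsequences, we may assume that either $\liminf\log(1/\Delta)/L>0$ or $\log q=o(L)$. In the first case, Theorem 4.2 gives stronger bounds than required. Assume the second, so that $\Delta=n^{-o(1)}$.

**Construction.** Fix $\kappa'>\max(\kappa,1)$ and $0<\eta<1/2$. Put

$$\mu=\frac{c_-+c_+}2\Delta,\qquad \rho=\frac m\mu,\qquad K=\Big\lfloor\frac{L}{(2\kappa'-1)\log q}\Big\rfloor,\qquad \tau=n^{-\frac{\kappa'-1}{2\kappa'-1}-\eta},\qquad \epsilon=\frac{\tau}{2}e^{-m-1}.$$

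Then $K\le m$, $\log\rho\sim\log q$ and $\rho^K=n^{1/(2\kappa'-1)+o(1)}$. Define

$$P_1(w)=\mu w+\tau\sum_{k=1}^K(w/\rho)^k,\qquad B=\log\big(1+\epsilon(e^{-P_1}-1)\big).$$

The function $B$ is chosen so that

$$e^{P_1+B}-1=(1-\epsilon)(e^{P_1}-1). \tag{13}$$

On $|w|\le\rho$, we have $|P_1|\le m+1$ and hence $|B|\le\tau$. The Taylor coefficients of $B$ are real and satisfy $B_0=0$ and $|B_k|\le\tau\rho^{-k}$. Thus

$$P_2=P_1+\sum_{k=1}^KB_kw^k$$

has nonnegative coefficients. Both $\lambda_i=P_i(1)$ are at least $\mu$ and are equivalent to $\mu$, so the intensities are admissible.

For $n$ large, $bK\le x_n\kappa_n/(2\kappa'-1)\le x_n$. So $\psi(bk)\le s_nbk\le\kappa'k\log q$ for $k\le K$. The last term of (12) is then at most

$$2\mu^{-1}\tau K(q^{\kappa'}/\rho)^K=n^{-\eta+o(1)}.$$

Hence $f_{P_1},f_{P_2}\in\mathcal F$.

**Distance between the observations.** Let $a_k$ and $e_k$ be the Taylor coefficients of $(1-\epsilon)(e^{P_1}-1)$ and of $e^{P_2}-e^{P_1+B}$. By (13), $e^{P_2}-1$ has coefficients $a_k+e_k$. We have $e_k=0$ for $k\le K$. For $k>K$, Cauchy's inequality on $|w|=\rho$ gives

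$$|e_k|\le(K+1)e^{m+2}\tau\rho^{-k}=n^{o(1)}\tau\rho^{-k}.$$

Fix an integer $J\ge2(2\kappa'-1)$. For $1\le k\le JK\le Jm$,

$$2a_k\ge(\mu/k)^k\ge(J\rho)^{-k}\ge n^{-o(1)}\rho^{-k}.$$

Therefore

$$\sum_{k\ge1}\big(\sqrt{a_k+e_k}-\sqrt{a_k}\big)^2\le\sum_{K<k\le JK}\frac{e_k^2}{a_k}+\sum_{k>JK}|e_k|\le n^{o(1)}\big(\tau^2\rho^{-K}+\rho^{-JK}\big)\le n^{-1-2\eta+o(1)}.$$

Normalizing both sequences multiplies this bound by at most $4/(e^{\lambda_2}-1)=n^{o(1)}$. The squared Hellinger distance between $\pi(P_1)$ and $\pi(P_2)$ is thus $o(1/n)$.

**Separation.** The numbers $\tau$ and $\rho^{-K}$ are polynomially small, while $\mu$ and $\epsilon/\tau$ are $n^{-o(1)}$. So, uniformly on $|w|\le1$,

$$P_1(w)=\mu w+o(\mu^3),\qquad P_2(w)-P_1(w)=\epsilon\big(e^{-\mu w}-1+o(\mu^3)\big).$$

At $w=1$, this shows that the intensities differ by at least $\epsilon/C$. It also gives

$$\frac{P_2(w)}{\lambda_2}-\frac{P_1(w)}{\lambda_1}=\frac{\epsilon}{\lambda_2}\big(\chi(w)+o(\mu^2)\big),\qquad \chi(w)=e^{-\mu w}-1-w(e^{-\mu}-1).$$

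The function $\chi$ vanishes at $0$ and $1$, and $\chi''\ge\mu^2e^{-c_+}$ on $[0,1]$. Hence $|\chi|\ge\mu^2/C$ on $[1/4,3/4]$, and $\|f_{P_1}-f_{P_2}\|\ge\epsilon\Delta/C$.

We have proved that $\mathcal R_n(c)\ge\epsilon^2/C$ and $\mathcal R_n(f)\ge\Delta^2\epsilon^2/C$, where $\epsilon^2=n^{-\omega(\kappa'-1)-2\eta-o(1)}$. Let $\eta\downarrow0$ and $\kappa'\downarrow\max(\kappa,1)$, and combine with (11). □

## 8. Appendix

The following minimum modulus estimate is of a classical type (see Levin, 1996). We prove the form used above.

**Lemma 8.1.** *Let $F$ be holomorphic near a closed disc of radius $Q$, with maximum modulus $F_{\max}>0$ on the disc. Assume that $|F|\ge e^{-N}F_{\max}$ at some point within $Q/2$ of the centre. Let $I\subset(0,(1-\delta)Q]$ be an interval of length $hQ$, where $\delta,h\in(0,1)$. Then, on some concentric circle with radius in $I$,*

$$|F|\ge F_{\max}\exp\big(-30N\delta^{-1}\log(2e/h)\big).$$

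*Proof.* Reduce to the unit disc and $F_{\max}=1$, and let $z_1$ be the given point. Write $F=F_0\prod_jb_j$, where $b_j$ is the Blaschke factor of the zero $a_j$, and $F_0$ is zero-free in the open disc with $|F_0|\le1$. Harnack's inequality gives $-\log|F_0|\le6N/\delta$ on $|z|\le1-\delta$. Also,

$$-\log|b_j(z_1)|\ge\tfrac12\big(1-|b_j(z_1)|^2\big)\ge(1-|a_j|)/6,$$

so $\sum_j(1-|a_j|)\le6N$. On $|z|=\rho$,

$$\frac1{|b_j(z)|}\le\frac{1-\rho|a_j|}{|\rho-|a_j||}\le\min\Big(1+\frac{2(1-|a_j|)}{|\rho-|a_j||},\ \frac1{|\rho-|a_j||}\Big).$$

Use the first bound if $1-|a_j|\le\delta/2$ and the second otherwise. In both cases, the logarithm of the bound has average at most $4\delta^{-1}(1-|a_j|)\log(2e/h)$ over $\rho\in I$. Sum over $j$ and choose $\rho$ for which the sum does not exceed its average. □

## References

[1] Ahlfors, L. V. (1938). An extension of Schwarz's lemma. *Trans. Amer. Math. Soc.* **43**, 359-364.

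[2] Borel, E. (1897). Sur les zéros des fonctions entières. *Acta Math.* **20**, 357-396.

[3] Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* **31**, 1054-1074.

[4] Coca, A. J. (2018). Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.

[5] Comte, F., Duval, C. and Genon-Catalot, V. (2014). Nonparametric density estimation in compound Poisson processes using convolution power estimators. *Metrika* **77**, 163-183.

[6] Duval, C. (2013). Density estimation for compound Poisson processes from discrete data. *Stochastic Process. Appl.* **123**, 3963-3986.

[7] Duval, C. and Kappus, J. (2018). An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.

[8] van Es, B., Gugushvili, S. and Spreij, P. (2007). A kernel type nonparametric density estimator for decompounding. *Bernoulli* **13**, 672-694.

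[9] Ibragimov, I. A. (1977). On determining an infinitely divisible distribution function by its values on a half-line. *Teor. Veroyatnost. i Primenen.* **22**, 393-399.

[10] Levin, B. Ya. (1996). *Lectures on Entire Functions.* American Mathematical Society.

[11] Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. *Ann. Statist.* **35**, 917-930.

[12] Puig, P. and Kokonendji, C. C. (2018). Non-parametric estimation of the number of zeros in truncated count distributions. *Scand. J. Stat.* **45**, 347-365.

[13] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
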